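\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\one{{\bf 1}}
\def\diag{{\rm diag}}
\def\cB{{\cal B}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cM{{\cal M}}
\def\cU{{\cal U}}
\def\cs{c_\star}

\title{The Sharp Sublinear Exponent for Learning the Mixing Distribution\\ of a Mixed Multinomial Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oh and Shah learn a mixture of $r$ multinomial logit (MNL) models on $n$ items from users who each answer $\ell$ random pairwise comparisons. We determine how far their guarantee for the mixing distribution can be improved. For fixed $r$ and $\ell\ge3$ it requires more than $n^2$ users. We prove that for a generic model the number that is necessary and sufficient is
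\[
n^{1-(\cs+o(1))/\log r},\qquad \cs=(1-1/\ell)\log\rho ,
\]
where $\rho$ is the growth constant of an explicit family of trees and $o(1)$ refers to large $r$. The sizes of the user types can thus be learned while almost every item is still unseen. The lower bound holds around every generic model, and for every estimator. For two types and uniformly random pairs, the threshold is exactly $n^{3/4}$. Genericity is needed: we construct models that satisfy all the conditions of Oh and Shah and that $o(n)$ users cannot distinguish from a single MNL.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.} A mixture model of preferences answers two questions about a population: how large each type is, and what each type likes. The second answer consists of $nr$ numbers, and it cannot be given until most items have appeared in the data. The first consists of $r$ numbers. Known algorithms obtain both answers together. We ask what the first one costs alone.

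\medskip\noindent{\bf Mixed MNL.} We use the observation model of Oh and Shah \cite{OS14}. Type $a\in[r]$ has probability $q_a>0$ and gives item $i\in[n]$ a weight $w_i^{(a)}$. A graph $G$ on $[n]$ with $N$ edges lists the pairs that may be compared. Each of $m$ independent users has a hidden type $a$ drawn from $q$ and receives $\ell$ distinct, uniformly random edges. Given the type, the answers are independent, and $i$ beats $j$ with probability $w_i^{(a)}/(w_i^{(a)}+w_j^{(a)})$.

\medskip\noindent{\bf Brief history.} Building on \cite{JO14}, Oh and Shah recover $q$ and the weights under rank and incoherence conditions. For well-conditioned models, fixed $r,\ell$ and constant accuracy, their bound for $q$ is $O(N^2\log N)$ users \cite[Theorem 3]{OS14}. Later work clusters users who supply many comparisons or full rankings \cite{WXS15,SS18,NZ23}, or studies identifiability \cite{ZPX16,ZZLL22}. For the related problem of learning mixtures of discrete distributions from short groups of observations, sample sizes linear or nearly linear in the domain size are known \cite{RSS14,HKKV18}. Huang, Kakade, Kong and Valiant \cite{HKKV18} also show that in the worst case even testing for a second component takes a linear sample. They ask when testing in structured models is easier than learning. We know of no earlier sublinear estimator of $q$ for the mixed MNL, and of no earlier lower bound for this task that applies to generic models.

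The closest work in technique is by Bickel, Chen and Levina \cite{BCL11}. They identify a block model with $r$ blocks from counts of trees with up to $r(2r-1)$ edges, in graphs with at least linearly many edges. Kong and Valiant \cite{KV17,KV18} use unbiased estimates of low-order invariants to learn spectra and signal strengths from sublinear samples. Our upper bounds follow both ideas. The new task is to find the size at which trees begin to determine $q$.

\medskip\noindent{\bf Problem.} The \emph{profile} of item $i$ is the vector $(w_i^{(1)},\dots,w_i^{(r)})$. We draw the profiles independently from an unknown distribution $\nu$ on $K=[1,2]^r$, and call $(q,\nu)$ a \emph{population}. The worked example of \cite{OS14} has $\nu$ uniform. We treat two designs. In the \emph{complete} design, $G$ contains all pairs. In the \emph{sparse} design, the kind recommended in \cite{OS14}, $G$ is an Erd\H{o}s--R\'enyi graph with edge probability $\bar d/n$, where $2\log n\le\bar d\le n^{o(1)}$, drawn independently of the profiles. An estimator sees $G$ and the pairs and answers of each user. How fast must $m$ grow with $n$ for it to recover $q$?

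\medskip\noindent{\bf Contributions.} Theorem \ref{thm:main} gives matching lower and upper bounds for generic populations, including the constant in the exponent, for both designs. Theorem \ref{thm:small} gives a spectral algorithm that is sublinear for every $r$ and is optimal for $r=2$ in the complete design. Theorem \ref{thm:worst} shows that the conditions of \cite{OS14} alone allow no sublinear bound. The main ingredient is a construction that changes $q$ while preserving, exactly, about $r^{\ell/(\ell-1)}$ tree statistics.

\medskip\noindent{\bf Notations.} Unless stated otherwise, $r$, $\ell\ge3$ and the population are fixed and $n\to\infty$. We write $a\ll b$ for $a/b\to0$. Logarithms are natural, and $C$ denotes constants depending only on $\ell$. Put $Q=\diag(q)$, $h(s,t)=(s-t)/(s+t)$, and $h_a(x,y)=h(x^{(a)},y^{(a)})$ for $x,y\in K$. An estimator is \emph{consistent} if it converges in probability to $q$, up to the order of the entries. Two populations are \emph{indistinguishable} if the total variation distance between the laws of their data tends to zero.

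\section{Main result}

\noindent{\bf Definitions.} A \emph{diagram} is a finite tree whose nodes are users, pairs and items. Every edge joins a pair to a user or to an item. A pair $e$ is adjacent to at least one user and to exactly two items, its head $e^+$ and its tail $e^-$. A user is adjacent to at most $\ell$ pairs. The user--pair edges are called comparisons, and the \emph{size} $|T|$ is the number of users. A lone user $\circ$ and a lone item $\bullet$ are the trivial diagrams. The \emph{density} of $T$ is
\begin{equation}\label{eq:density}
t_T(q,\nu)=\sum_{(a_u)}\ \prod_{\text{users }u}q_{a_u}\int\prod_{\text{comparisons }(u,e)}h_{a_u}(x_{e^+},x_{e^-})\prod_{\text{items }v}d\nu(x_v).
\end{equation}
It is the expected product of the answers in $T$, with a win for the head coded as $+1$ and a loss as $-1$. A diagram is \emph{simple} if every pair has one user. Let $\cD$ be the family of simple diagrams in the complete design, and of all diagrams in the sparse design.

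Isomorphisms of diagrams preserve the three kinds of node but may exchange heads and tails. The \emph{sign} of an isomorphism is $(-1)^j$, where $j$ counts the comparisons whose pair is reversed. A diagram is \emph{proper} if all its automorphisms have sign $+1$. Since $h$ is antisymmetric, all other diagrams have density zero. A diagram may be rooted at a user or an item, and then isomorphisms must preserve the root. A \emph{branch} is a diagram rooted at an item with exactly one neighbor. Let $b_s$ be the number of proper branches of size $s$ in $\cD$, up to isomorphism.

\begin{propo}\label{pro:growth}
The limit $\rho=\lim_s b_s^{1/s}$ exists, $1<\rho<\infty$, and $b_s\le2\rho^{s+1}$ for all $s$.
\end{propo}

Appendix \ref{sec:rest} gives equations that determine $\rho$. For $\ell=3$ their numerical solution is $\rho\approx6.8$ in the complete design and $\rho\approx10.1$ in the sparse one. The proofs do not use these values.

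\medskip\noindent{\bf Generic populations.} A \emph{polynomial} in $(q,\nu)$ is a finite sum of terms $p(q)\int\varphi\,d\nu^{\otimes j}$, with $p$ an ordinary polynomial and $\varphi$ continuous on $K^j$. A set of populations is \emph{generic} if it is nonempty and has the form $\{F\ne0\}$ for a polynomial $F$. Such a set is open in the weak topology. It is dense even in total variation, because $F$ restricts to an ordinary polynomial on every segment. Finite intersections of generic sets are generic.

Generic populations lie in the class treated by Oh and Shah. Let $P\in[-1,1]^{N\times r}$ hold the expected answer of each type on each edge. Let $M_2=PQP^T$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\mu$ be $\sqrt{N/r}$ times the largest row norm of the matrix of its top $r$ singular vectors. Their conditions are that (C1) $M_2$ has rank $r$; (C2) $N\ge Cr^{3.5}\mu^6(\sigma_1/\sigma_r)^{4.5}$; and (C3) $G$ is connected.

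\begin{propo}\label{pro:cond}
Let $\Sigma_{ab}=\int h_ah_b\,d\nu^{\otimes2}$. The condition $\det\Sigma\ne0$ is generic. Under it, with high probability, $\sigma_1,\sigma_r=\Theta(N)$, $\mu=O(1)$, and (C1)--(C3) hold.
\end{propo}

\begin{thm}\label{thm:main}
Fix a design and $\ell\ge3$, and put $\cs=(1-1/\ell)\log\rho$. For every $\varepsilon\in(0,\cs)$ and every sufficiently large $r$, there is a generic set $\cG\subseteq\{\det\Sigma\neq0\}$ with the following properties.
\begin{itemize}
\item[(a)] Let $(q,\nu)\in\cG$. For every mixing distribution $q'$ close enough to $q$ there is $\nu'$, not depending on $n$, such that $(q',\nu')\in\cG$ and the two populations are indistinguishable whenever
\[
m\le n^{1-(\cs+\varepsilon)/\log r}.
\]
Moreover, $\nu'\to\nu$ in total variation as $q'\to q$.
\item[(b)] A single estimator is consistent for every population in $\cG$ whenever
\[
m\ge n^{1-(\cs-\varepsilon)/\log r}.
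\]
\end{itemize}
\end{thm}

Part (a) rules out consistent estimation even if the population is known to lie in an arbitrarily small open set. The next result covers small $r$.

\begin{thm}\label{thm:small}
Let $r\ge2$ and $k=2\lceil\log_2r\rceil+2$. In both designs, Algorithm \ref{algo} is consistent on a generic set if $m\gg n^{1-1/k}$. For $r=2$ in the complete design this is sharp: on a generic set, the conclusion of Theorem \ref{thm:main}(a) holds for all $m\ll n^{3/4}$.
\end{thm}

Both upper bounds also hold for deterministic profiles whose empirical distribution converges weakly to $\nu$. They do not extend to every model satisfying (C1)--(C3).

\begin{thm}\label{thm:worst}
Let $\gamma>0$. For every $q$ with $\min_aq_a\ge3\gamma$ there is $\nu_q$ with $\det\Sigma\neq0$ such that, in both designs and for all $m\ll n$, the population $(q,\nu_q)$ is indistinguishable from a one-type population that depends only on $\gamma$.
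\end{thm}

\noindent{\bf An illustration.} In the example of \cite{OS14} the types draw their weights independently and uniformly. The threshold for that example lies between the generic case and the worst case when $r$ is large.

\begin{propo}\label{pro:uniform}
Suppose $\nu$ is known to be uniform on $K$, and $r\ge2$. In both designs, $q$ can be estimated consistently if $m\gg n^{1-1/r}$. If $m\ll n^{1-1/r}$, every $q$ with distinct entries is indistinguishable from some $q'$ that is not a rearrangement of it.
\end{propo}

\section{Algorithm}

Both of our estimators first estimate densities of small diagrams. They then extract $q$ from a moment problem whose dimension does not depend on $n$. All proofs are in the appendix.

\subsection{Phase 1: Counting diagrams.}

Orient the edges of $G$ at random, and order each user's comparisons at random. Let $T$ be a nontrivial diagram with $c$ comparisons, $p$ pairs and $i$ items. Number its users, and assign the comparisons of each user to distinct positions in $[\ell]$. For an ordered tuple of $|T|$ distinct observed users, look at the comparisons in these positions. If they form an exact copy of $T$, with the same heads and tails, let $Z$ be the product of their answers. Otherwise let $Z=0$. Define $\hat t_T$ to be the average of $Z$ over all tuples, divided by $\pi_T=N^{p-c}n^{i-2p}$. Trivial diagrams have density $1$ and need no estimate.

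\begin{thm}\label{thm:count}
Let $T\in\cD$ and $|T|\le k$. Then $\hat t_T\to t_T$ in probability if $m\ge n^{1-1/k+\delta}$ for a fixed $\delta>0$. If $T$ is simple, $m\gg n^{1-1/k}$ suffices.
\end{thm}

\subsection{Phase 2: Decomposition.}

Define
\[
f_a(x)=\int h_a(x,y)\,d\nu(y),\qquad \bar f=\sum_aq_af_a,\qquad (S_j)_{ab}=\int f_af_b\,\bar f^{\,j}\,d\nu\quad(j\ge0).
\]
A word $\omega=(j_1,\dots,j_d)$ in the nonnegative integers has \emph{cost} $\sum_i(1+j_i)$. Put $\psi_\omega=(S_{j_1}Q)\cdots(S_{j_d}Q)\one\in\reals^r$. There are $2^s$ words of cost at most $s$, counting the empty word. Let $\Omega$ be a set of $r$ cheapest words, let $\Psi$ have the columns $\psi_\omega$, $\omega\in\Omega$, and put
\[
H=\Psi^TQ\Psi,\qquad H'=\Psi^TQ\,\diag(\psi_{(0)})\,\Psi .
\]
Expanding the definitions shows that every entry of $H$ and $H'$ is the density of a simple diagram. This diagram has a central user with at most three pairs, and each word adds as many users as it costs. Its size is therefore at most $2\lceil\log_2r\rceil+2$. We finish by simultaneous diagonalization, as in \cite{AHK12}.

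\begin{algorithm}[h]
\caption{}\label{algo}
\begin{algorithmic}[1]
\STATE Use Phase 1 to form symmetric estimates $\hat H$ and $\hat H'$. Stop if $\hat H$ is not positive definite.
\STATE Compute orthonormal eigenvectors $v_1,\dots,v_r$ of $\hat H^{-1/2}\hat H'\hat H^{-1/2}$.
\STATE Return $\hat q_a=(v_a^T\hat H^{1/2}e_\emptyset)^2$, where $e_\emptyset$ is the coordinate vector of the empty word.
\end{algorithmic}
\end{algorithm}

To reach the constant $\cs$ we need nearly all branches, and an overcomplete tensor of order $\ell$.

\begin{thm}\label{thm:tensor}
For large $r$ there are an integer $k_+=(1+o(1))(\log r)/\cs$, a dimension $D$, and vectors $\phi(1),\dots,\phi(r)\in[-1,1]^D$ depending polynomially on $(q,\nu)$, with the following properties. Each entry of
\[
\cM=\sum_aq_a\,(1,\phi(a))^{\otimes\ell}
\]
is the density of a fixed diagram in $\cD$ of size at most $k_+$. On a generic set, the displayed sum is the only way to write $\cM$ as a sum of at most $r$ symmetric rank-one tensors.
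\end{thm}

\section{Lower bound}

The lower bound has two steps. The first says that a sublinear sample reveals nothing beyond densities of diagrams.

\begin{thm}\label{thm:forest}
If two populations have the same density for every $T\in\cD$ with $|T|\le k$, they are indistinguishable for $m\ll n^{1-1/(k+1)}$. If they have the same density for every $T\in\cD$, they are indistinguishable for $m\ll n$.
\end{thm}

The second says that small diagrams place no local constraint on $q$.

\begin{thm}\label{thm:match}
Suppose $r\ge Ck^3\rho^{(1-1/\ell)k}$. For every $(q,\nu)$ in a generic set, and every $q'$ close enough to $q$, there is $\nu'$ such that
\[
t_T(q',\nu')=t_T(q,\nu)\qquad\text{for all $T\in\cD$ with $|T|\le k$}.
\]
Moreover, $\nu'\to\nu$ in total variation as $q'\to q$.
\end{thm}

Here is the reason for the factor $1-1/\ell$. Every diagram of size $k$ has an item around which it falls into pieces of size at most about $(1-1/\ell)k$. There are about $\rho^{(1-1/\ell)k}$ such pieces. With slightly more types than pieces, we can control each piece separately, and so move each density separately by changing $\nu$ alone. We carry this out for arbitrary antisymmetric comparison matrices, and then show that MNL mixtures can simulate those matrices exactly.

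\section{Discussion}

For generic populations, the guarantee of \cite{OS14} for $q$ can be improved to $n^{1-(\cs+o(1))/\log r}$ users and no further. At that sample size only $o(n)$ items have been observed, so the weight vectors themselves are out of reach. Under (C1)--(C3) alone, a linear number of users is necessary.

These results are asymptotic in $n$ for a fixed population. We do not bound how large $n$ must be in terms of $r$ and the conditioning of the moment problem. The lower bounds concern randomly assigned pairs, and do not apply to a survey that asks everyone about the same few items. The exact exponent for a given $r\ge3$ remains open, as does the exact exponent for $r=2$ in the sparse design.

\newpage
\noindent{\Large\bf Supplementary material}
\appendix

\section{Proof of Theorem \ref{thm:main}}

Let $k_-$ be the largest $k$ allowed by Theorem \ref{thm:match}, so that $k_-=(\log r)/\cs-O(\log\log r)$. Let $\cG$ be the intersection of the generic sets of Theorem \ref{thm:match}, Theorem \ref{thm:tensor} and Proposition \ref{pro:cond}. For large $r$,
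\[
\frac1{k_-+1}<\frac{\cs+\varepsilon}{\log r}\qquad\text{and}\qquad\frac1{k_+}>\frac{\cs-\varepsilon}{\log r}.
\]
Part (a) follows from Theorems \ref{thm:forest} and \ref{thm:match} and the openness of $\cG$.

For (b), Theorem \ref{thm:count} gives a consistent estimate $\hat\cM$ of $\cM$. Minimize $\|\hat\cM-\sum_a\hat q_a(1,\hat\phi(a))^{\otimes\ell}\|$ over $\hat q$ in the closed simplex and $\hat\phi(a)\in[-1,1]^D$. When $\hat\cM=\cM$, every minimizer has the true rank-one terms, whose corner entries are the $q_a$. The parameter set is compact and the objective is continuous, so $\hat q$ is consistent. \qed

\section{Proof of Theorems \ref{thm:count} and \ref{thm:forest}}

Condition on $N$. We may assume $N\ge n$, and $N=n^{1+o(1)}$ in the sparse design. Label the edges of $G$ by $1,\dots,N$ at random. The pairs in the data are then generated in two independent stages. Each user picks $\ell$ distinct labels, and the labels are mapped to a uniformly random sequence of distinct, randomly oriented pairs.

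Given the pairs of a bounded number of users, another user repeats one of their labels with probability $O(1/N)$, and meets one of their items through a new label with probability $O(1/n)$. A set of users that is connected through shared items can be ordered so that each meets an earlier one. Hence, for fixed $j$,
\begin{equation}\label{eq:conn}
\Pr(\text{$j$ given users are connected})=O(n^{1-j}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:count}}

We may take $|T|=k$. Counting the nodes and edges of the tree gives $k+p+i-1=c+2p$, so
\[
\pi_T=n^{1-k}(n/N)^{c-p}.
\]
For a given tuple, the labels coincide as in $T$ with probability $(1+o(1))N^{p-c}$. Given that, the items coincide as in $T$ with probability $(1+o(1))n^{i-2p}$. Given both events, the items form a uniformly random tuple of distinct items. Their profiles have law $\nu^{\otimes i}$, or a law converging to it if the profiles are deterministic. Thus $\E\hat t_T\to t_T$.

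Now take two tuples with $j$ users in common. Such pairs of tuples form a fraction $O(m^{-j})$ of all pairs. If $j=0$, the same calculation shows that two copies of $T$ with no common item contribute $\pi_T^2(t_T^2+o(1))$ to $\E ZZ'$. In every other case, $ZZ'\ne0$ forces the $2k-j$ users to be connected. By \eqref{eq:conn},
\[
{\rm Var}(\hat t_T)\le o(1)+O\Big((N/n)^{2(c-p)}\sum_{j=0}^k\frac{n^{j-1}}{m^j}\Big)
=o(1)+O\Big((N/n)^{2(c-p)}\Big(\frac1n+\frac{n^{k-1}}{m^k}\Big)\Big).
\]
If $T$ is simple then $c=p$. Otherwise the design is sparse and $N/n=n^{o(1)}$. In both cases the variance tends to zero under the stated hypothesis. \qed

\subsection{Proof of Theorem \ref{thm:forest}}

The \emph{incidence graph} of the data joins each user to its pairs and each of those pairs to its two items. We first show that it is a forest with high probability when $m\ll n$. At a cost of $O(m/n)$ in total variation, we may draw all the users' labels independently from $[N]$, and the endpoints of all used labels independently from $[n]$.

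A cycle passes through some number $p\geq1$ of labels, and consecutive labels are linked through a user or an item. Let $p_i$ count the labels on the cycle with exactly $i$ user links. There are $j=p_2+p_1/2$ user links. For given labels, a user link has expected count at most $Cm/N^2$, and an item link at most $C/n$. Each of the $p_0$ labels with no user link must still be chosen by some user, which gives a factor $Cm/N$. These requirements involve distinct draws. So the expected number of cycles with a given pattern of links is at most
\[
C^pN^p\Big(\frac m{N^2}\Big)^jn^{j-p}\Big(\frac mN\Big)^{p_0}
=C^pm^{j+p_0}N^{-p_2}n^{j-p}\le C^p\Big(\frac mn\Big)^{j+p_0}\le C^p\Big(\frac mn\Big)^{p/2}.
\]
The sum over the $2^p$ patterns and over $p$ tends to zero.

In the complete design, with high probability no pair is repeated, since $m^2/N\to0$. If $m\ll n^{1-1/(k+1)}$, then by \eqref{eq:conn} the expected number of connected sets of $k+1$ users is $O(m^{k+1}/n^k)\to0$. So with high probability every component belongs to $\cD$, and under the first hypothesis it has size at most $k$.

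Condition on $G$ and on pairs with these properties. Any set of comparisons spans a subforest, and the expected product of its answers is the product of the densities of the components of that subforest. These expectations determine the joint law of the $\pm1$ answers, which is therefore the same for both populations. Finally, the law of $G$ and the pairs does not depend on the population. \qed

\section{Technical lemmas}

For a rooted diagram $\tau$, let $g_\tau$ be the expression \eqref{eq:density} with the variable of the root held fixed and its factor, $q_a$ or $d\nu$, omitted. It is a function of a type or of a profile. For an item-rooted $\iota$, let $\iota^+$ be the branch obtained by adding a new root and a new pair with one new user. The head of this pair is the new root and its tail is the old root. Thus
\[
g_{\iota^+}(x)=\sum_aq_a\int h_a(x,y)\,g_\iota(y)\,d\nu(y).
\]

Deleting the root of a branch and the adjacent pair leaves an item-rooted diagram $\iota$ and a nonempty multiset $M$ of user-rooted diagrams, each with at most $\ell-1$ pairs at its root. We call these the \emph{pieces} of the branch. We write the branch as $(M,\iota)$ and take its root to be the head. An automorphism of a branch only permutes its pieces, so a branch is proper exactly when all its pieces are.

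\subsection{Moving polynomials independently}

Polynomials make sense at \emph{formal points}, where $q\in\mathbb C^r$ and $\nu$ is a finite signed measure. Call a polynomial \emph{homogeneous} if it is homogeneous in $q$ and in $\nu$ separately. Then
\begin{equation}\label{eq:formal}
\text{a homogeneous polynomial that is nonzero at a formal point is nonzero on a generic set.}
\end{equation}
Indeed, suppose $F$ vanishes on all populations. By scaling it vanishes for all positive $q$ and $\nu$, and hence for all complex $q$. For signed $\nu$ and any $x\in K$, the polynomial $t\mapsto F(q,\nu+t(|\nu|+\delta_x))$ vanishes for $t\ge1$, and so at $t=0$.

Put $\nabla F(x)=\frac d{dt}F(q,\nu+t\delta_x)|_{t=0}$. For example, $\nabla t_T=\sum_vg_{(T,v)}$, where $(T,v)$ is $T$ rooted at the item $v$. Call homogeneous polynomials $F_1,\dots,F_d$ \emph{independent} if, at some formal point, the functions $1,\nabla F_1,\dots,\nabla F_d$ on $K$ are linearly independent.

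\begin{lemma}\label{lem:move}
Let $F=(F_1,\dots,F_d)$ be independent. For every $(q,\nu)$ in a generic set and every $(q',y)$ close to $(q,F(q,\nu))$, there is a distribution $\nu'$ with $F(q',\nu')=y$. It tends to $\nu$ in total variation as $(q',y)\to(q,F(q,\nu))$.
\end{lemma}

\begin{proof}
At the given formal point, choose $d+1$ points of $K$ at which the values of $1,\nabla F_1,\dots,\nabla F_d$ form an invertible matrix. By \eqref{eq:formal}, this matrix is invertible for a generic set of populations. One of them has full support, since we can mix in a little of the uniform distribution. There the matrix ${\rm Cov}_\nu(\nabla F_i,\nabla F_j)$ is invertible. Its determinant is a polynomial, so it is invertible on a generic set. At a point of that set put
\[
\nu_\theta=\Big(1+\sum_j\theta_j\Big(\nabla F_j-\int\nabla F_j\,d\nu\Big)\Big)\nu .
\]
This is a probability measure for small $\theta\in\reals^d$. The Jacobian of $\theta\mapsto F(q,\nu_\theta)$ at zero is the covariance matrix above. The implicit function theorem completes the proof.
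\end{proof}

\subsection{Simulating arbitrary comparison matrices}

A \emph{matrix model} is a finite set $X$ with real masses $\lambda_x$, together with real antisymmetric $X\times X$ matrices $A_1,\dots,A_R$ with real weights $p_a$. No sign condition or normalization is imposed. We define $g_\tau$, $f_a$ and $\nabla t_T$ in a matrix model by substituting $(X,\lambda,A_a,p_a)$ for $(K,\nu,h_a,q_a)$.

\begin{lemma}\label{lem:sim}
Given $k\geq1$ and a matrix model with $R$ matrices, there are a formal point with $kR$ types $(a,i)\in[R]\times[k]$, and signed measures $\xi_x$ of mass one on $[1,2]^{kR}$, such that
\[
\int g_\iota\,d\xi_x=g_\iota(x),\qquad\int f_{(a,i)}\,d\xi_x=f_a(x)
\]
for all $x\in X$, all $(a,i)$, and all item-rooted $\iota$ of size at most $k$. The left sides are computed at the formal point and the right sides in the matrix model.
\end{lemma}

\begin{proof}
Extend $h$ to an alternating bilinear form on finitely supported signed measures on $[1,2]$. It has infinite rank, because $h(s,t)=2s/(s+t)-1$ and Cauchy matrices are invertible. It still has infinite rank on the subspace of measures that have mass zero and are $h$-orthogonal to $\delta_1$, since this subspace has codimension at most two. So the subspace contains $\eta_x,\eta'_x$ ($x\in X$) with $h(\eta_x,\eta'_y)=\one\{x=y\}$ and $h(\eta_x,\eta_y)=h(\eta'_x,\eta'_y)=0$. The measures
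\[
\zeta_{a,x}=\delta_1+\eta_x+\tfrac12\sum_yA_a(y,x)\,\eta'_y
\]
have mass one and satisfy $h(\zeta_{a,x},\zeta_{a,y})=A_a(x,y)$.

By Newton's identities there are $z_1,\dots,z_k\in\mathbb C$ with $\sum_iz_i=1$ and $\sum_iz_i^j=0$ for $2\le j\le k$. Set
\[
q_{(a,i)}=p_az_i,\qquad\xi_x=\bigotimes_{(a,i)}\zeta_{a,x},\qquad\nu=\sum_x\lambda_x\xi_x .
\]
Expand $\int g_\iota\,d\xi_x$. Fix the point $x_v\in X$ of every item and the first index $a_u$ of every user. The remaining integral depends on the second indices $(i_u)$ only through the partition of the users that they induce. Suppose these indices are distinct. Then different users read different coordinates, and the pairs of any one user have disjoint items because $\iota$ is a tree. So the integral is $\prod_{(u,e)}A_{a_u}(x_{e^+},x_{e^-})$.

By M\"obius inversion, a function of the induced partition is a linear combination of the indicators that $(i_u)$ is constant on each block of $\sigma$, as $\sigma$ ranges over partitions. The coefficient of the partition into singletons is the value of the function at distinct indices. Summing the indicator of $\sigma$ against $\prod_uz_{i_u}$ gives $\prod_{B\in\sigma}\sum_iz_i^{|B|}$. This is $1$ for the partition into singletons and $0$ for all others. Hence the sum over second indices equals the product of matrix entries above, which proves the first identity. The second follows directly from $h(\zeta_{a,x},\zeta_{a,y})=A_a(x,y)$.
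\end{proof}

\subsection{Separating small rooted diagrams}

Fix $1\le s\le k$. Among the proper rooted diagrams in $\cD$ of size at most $k$, let $\cI$ be those rooted at an item, and $\cU$ those rooted at a user with at most $\ell-1$ pairs. We keep one representative of each isomorphism class, and we include $\bullet\in\cI$ and $\circ\in\cU$. Let $\cI_s$ and $\cU_s$ be the members of size at most $s$. The next proof adapts the usual argument that homomorphism counts are linearly independent \cite{Lov12}.

\begin{lemma}\label{lem:sep}
There is a matrix model with $R\le Ck^2\rho^s$ matrices, and there are functions $\Lambda_\alpha$ on $[R]$ for $\alpha\in\cU_s$ and $\Lambda_\iota$ on $X$ for $\iota\in\cI_s$, such that for all $\alpha'\in\cU$ and $\iota'\in\cI$,
\begin{equation}\label{eq:dual}
\sum_ap_a\Lambda_\alpha(a)g_{\alpha'}(a)=\one\{\alpha=\alpha'\},\qquad
\sum_x\lambda_x\Lambda_\iota(x)g_{\iota'}(x)=\one\{\iota=\iota'\}.
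\end{equation}
\end{lemma}

\begin{proof}
In a matrix model with a marked point $x$ or a marked index $a$, call $\lambda_xg_\tau(x)$ or $p_ag_\tau(a)$ the \emph{value} of $\tau$. Given $\tau\in\cI_s\cup\cU_s$, build a model with a point for each item of $\tau$ and a matrix for each user, and mark the root. For each comparison $(u,e)$, let $A_u(e^+,e^-)=-A_u(e^-,e^+)$ be a separate variable. All other entries are zero. Let the masses and weights be separate variables too.

Take $\tau'$ with the same kind of root. In its value, consider the coefficient of the product of all the variables. A contributing term maps the users, items and comparisons of $\tau'$ bijectively to those of $\tau$, and the root to the root. A pair is determined by its two items, so this map is an isomorphism, and it contributes its sign. Since $\tau$ is proper, the coefficient is positive for $\tau'=\tau$, and it is zero for every other representative.

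Hence the values of the members of $\cI_s$ are linearly independent functions on marked models with at most $s$ matrices. Choose $|\cI_s|$ such models on which the matrix of values is invertible. Do the same for $\cU_s$. Take $k+1$ copies of each chosen model, multiplying the weights $p_a$ by $j$ in copy $j$. This multiplies the value of $\tau$ by $j^{|\tau|}$. Form the disjoint union of all the copies, extending the matrices by zero. Diagrams are connected, so the values at the marked positions do not change.

Choose $\theta_1,\dots,\theta_{k+1}$ with $\sum_j\theta_jj^d=\one\{d\le s\}$ for $0\le d\le k$. Combining the copies with these coefficients keeps the values of diagrams of size at most $s$ and cancels the others. Inverting the two matrices of values now gives \eqref{eq:dual}.

The maps $\iota\mapsto\iota^+$ and $\alpha\mapsto(\{\alpha\},\bullet)$ are injections into the proper branches of size at most $s+1$. So $|\cI_s|+|\cU_s|\le C\rho^s$ by Proposition \ref{pro:growth}, and $R\le s(k+1)C\rho^s$.
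\end{proof}

\section{Proof of Theorem \ref{thm:match}}

Put $s=\lceil1+(k-1)(1-1/\ell)\rceil$, so that $k/2\le s\le k$. Call a branch \emph{small} if each of its pieces has size at most $s$. Splitting a diagram at an item $v$ gives one branch for each pair adjacent to $v$.

\begin{lemma}\label{lem:centre}
Every nontrivial diagram $T$ of size at most $k$ has an item at which all branches are small.
\end{lemma}

\begin{proof}
Take a weighted centroid, that is, a node $z$ such that each component of $T-z$ has at most $k/2$ users. If $z$ is an item, it has the required property. Otherwise it suffices to find a pair $e$ such that each component of $T-e$ has at most $s$ users. Indeed, at either item of $e$, every piece of every branch lies within one of these components.

If $z$ is a pair, take $e=z$. If $z$ is a user, some component of $T-z$ has at least $(|T|-1)/\ell$ users. Let $e$ be the neighbor of $z$ in that component. The component of $T-e$ containing $z$ has at most $|T|-(|T|-1)/\ell\le s$ users. The others lie within a component of $T-z$.
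\end{proof}

We show that the densities of the nontrivial proper diagrams in $\cD$ of size at most $k$, one from each isomorphism class, are independent. Lemma \ref{lem:move} then proves the theorem, because every other density of size at most $k$ is $0$, is $1$, or equals one of these up to sign.

\medskip\noindent{\bf Prescribing the branches at a new point.} Start with the model of Lemma \ref{lem:sep}. Let $\cB$ be the set of proper branches $(M,\iota)$ in $\cD$ of size at most $k$. Let $y$ be any real vector indexed by the small members of $\cB$, extended by zero to all other branches. We claim that we can enlarge $X$, without adding matrices, so that at a new point $x$,
\begin{equation}\label{eq:prescribe}
g_\beta(x)=y_\beta\qquad\text{for all }\beta\in\cB.
\end{equation}

Take a finite set $Y\subset\reals^{\cU_s}$ on which the monomials of degree at most $k$ are linearly independent. For each $x'\in X$, choose a signed measure $\kappa_{x'}$ of mass one on $Y$ such that
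\[
\sum_{\omega\in Y}\kappa_{x'}(\omega)\prod_{\alpha\in M}\omega_\alpha=\sum_{\iota\in\cI_s}y_{(M,\iota)}\Lambda_\iota(x')
\]
for every nonempty multiset $M$ of at most $k$ members of $\cU_s$. Split $x'$ into points $(x',\omega)$ of mass $\lambda_{x'}\kappa_{x'}(\omega)$. These inherit the matrix entries and the values of $\Lambda_\iota$ from $x'$. Then add a point $x$ of mass zero, with
\[
A_a\big(x,(x',\omega)\big)=\sum_{\alpha\in\cU_s}\omega_\alpha\Lambda_\alpha(a).
\]
Neither operation changes any $g_\tau$ at an old point or index, so \eqref{eq:dual} still holds. By its first identity, $\sum_ap_ag_\alpha(a)A_a(x,(x',\omega))$ equals $\omega_\alpha$ for $\alpha\in\cU_s$, and zero for $\alpha\in\cU\setminus\cU_s$. So $g_{(M,\iota)}(x)=0$ if $M$ has a member outside $\cU_s$. Otherwise the second identity gives
\[
g_{(M,\iota)}(x)=\sum_{x'}\lambda_{x'}g_\iota(x')\sum_\omega\kappa_{x'}(\omega)\prod_{\alpha\in M}\omega_\alpha=y_{(M,\iota)} .
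\]
This proves \eqref{eq:prescribe}. Repeating the construction realizes any finite list of vectors $y$ in one model.

\medskip\noindent{\bf Independence of the gradients.} At a point satisfying \eqref{eq:prescribe},
\[
\nabla t_T(x)=W_T(y):=\sum_v\pm\prod_{\text{branches $\beta$ at $v$}}y_\beta ,
\]
where $v$ ranges over the items at which all branches are small. These branches are proper because $T$ is. By Lemma \ref{lem:centre} the sum is not empty.

A monomial determines a diagram $T_0$, obtained by gluing its branches at their roots. It can occur in $W_T$ only if $T$ is isomorphic to $T_0$, and the sign of each occurrence is the sign of an isomorphism $T\to T_0$. All such isomorphisms have the same sign, because $T$ is proper. So no terms cancel. The polynomials $W_T$ are therefore nonzero, have no constant term, and have pairwise disjoint sets of monomials. Together with $1$ they are linearly independent, and they remain so on some finite list of vectors $y$.

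Realize that list in one matrix model and apply Lemma \ref{lem:sim}. A linear relation among $1$ and the $\nabla t_T$ at the resulting formal point would, after integration against each $\xi_x$, give the same relation in the matrix model. So there is no such relation. The formal point has $kR\le Ck^3\rho^{(1-1/\ell)k}$ types. For larger $r$, add types with $q_a=0$ and fix their coordinates at $1$. \qed

\section{Proof of Theorem \ref{thm:tensor}}

Call a function on $K$ \emph{additive} if it is a sum of functions of one coordinate each. Let $J$ be a large integer, and let $\cE$ consist of the branches $\iota^+$, where $\iota$ ranges over the $b_{J-1}$ proper branches of size $J-1$ in $\cD$. Each $\beta\in\cE$ has size $J$, and $g_\beta$ is additive. For each $J$-element subset $\tau\subseteq\cE$, define
\[
\phi_\tau(a)=\int f_a\prod_{\beta\in\tau}g_\beta\,d\nu\ \in[-1,1].
\]
There are $D=\binom{b_{J-1}}J$ such subsets, and $\log D=(1+o(1))J^2\log\rho$ as $J\to\infty$. An entry of $\cM$ is the density of a diagram with a central user and at most $\ell$ pairs at that user, each carrying $J^2$ further users. Its size is at most $k_+=\ell J^2+1$.

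Choose the least $J$ with $D^{\ell-1}>\ell!\,r$. Then $J^2=(1+o(1))\log r/((\ell-1)\log\rho)$, which gives the stated value of $k_+$. We next show that for large $r$ the $rD$ polynomials $\phi_\tau(a)$ are independent.

\medskip\noindent{\bf One block of types.} Use Lemma \ref{lem:sep} with $s=k=J$, and add the following points of mass zero.
\begin{itemize}
\item A point with zero rows. There all $f_a$ and $g_\beta$ vanish.
\item For each $\iota^+\in\cE$, a point $x$ with $A_a(x,\cdot)=\Lambda_\circ(a)\Lambda_\iota(\cdot)$. By \eqref{eq:dual}, all $f_a$ vanish there, and $g_\beta(x)=\one\{\beta=\iota^+\}$ for $\beta\in\cE$.
\item A point $x$ with $A_a(x,\cdot)=\Lambda_\bullet(\cdot)$. There all $f_a$ equal $1$.
\end{itemize}
Lemma \ref{lem:sim} gives a formal point with $r_1\le CJ^3\rho^J$ types. At that point the functions $1$, $f_a$ ($a\in[r_1]$) and $g_\beta$ ($\beta\in\cE$) are linearly independent. Indeed, in any relation the first two kinds of point force the coefficients of $1$ and of the $g_\beta$ to vanish. The $f_a$ depend on different coordinates, and the first and third kinds of point show that none of them is constant.

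\medskip\noindent{\bf All types.} Since $J=O(\sqrt{\log r})$, for large $r$ there are $J+1$ disjoint blocks of $r_1$ types in $[r]$. We can place the formal point above on any block $B$, with $q_a=0$ and $x^{(a)}=1$ for $a\notin B$. Apply \eqref{eq:formal} to a determinant of values, once for each block. This gives a population such that, for every block $B$, the functions $1$, $f_a$ ($a\in B$) and $g_\beta$ ($\beta\in\cE$) are linearly independent when the coordinates outside $B$ are set to $1$. Fix this population.

By duality there are operators $\partial_{B,\beta}$, each integrating the coordinates in $B$ against a signed measure of mass zero, such that
\[
\partial_{B,\beta}\,g_{\beta'}=\one\{\beta=\beta'\}\quad(\beta'\in\cE),\qquad\partial_{B,\beta}f_a=0\quad(a\in[r]).
\]
Because these functions are additive, the results do not depend on the other coordinates. Let $\partial_a$ take the value at $x^{(a)}=2$ minus the value at $x^{(a)}=1$. Then $\partial_af_{a'}=0$ for $a'\ne a$, and $\partial_af_a>0$ because $h$ is increasing in its first argument.

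Given $a$ and $\tau=\{\beta_1,\dots,\beta_J\}$, choose distinct blocks $B_1,\dots,B_J$ that do not contain $a$, and put $L=\partial_a\prod_j\partial_{B_j,\beta_j}$. Its $J+1$ factors have mass zero and act on disjoint sets of coordinates. So $L$ annihilates every function of at most $J$ coordinates. It sends a product of $J+1$ additive functions to the permanent of the matrix obtained by applying each factor to each function. Now
\[
\nabla\phi_{\tau'}(a')=f_{a'}\prod_{\beta\in\tau'}g_\beta+(\text{a sum of functions of at most $J$ coordinates}).
\]
The first term comes from the common root of the branches. Every other item is either the item integrated in $f_{a'}$ or lies in a single branch, and so is read by at most $J$ users. In the permanent, $f_{a'}$ must be matched with $\partial_a$, which forces $a'=a$. The other factors then force $\tau'=\tau$. Thus $L1=0$, and $L\nabla\phi_{\tau'}(a')$ is nonzero exactly when $(a',\tau')=(a,\tau)$. This proves independence.

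\medskip\noindent{\bf Uniqueness.} We use the following case of \cite[Theorem 1.1]{COV17}. If $\ell\ge3$, $D\ge6$ and $r<\binom{D+\ell}\ell/(D+1)$, then a general symmetric tensor of order $\ell$ and rank $r$ on $\mathbb C^{D+1}$ has a unique decomposition into $r$ symmetric rank-one terms. The hypotheses hold for large $r$, since $\binom{D+\ell}\ell/(D+1)\ge D^{\ell-1}/\ell!>r$.

So there is a nonzero complex polynomial $F(q,\phi)$ such that $\cM$ has rank $r$ and a unique decomposition whenever $F\ne0$. These properties are unaffected by scaling $q$. After rescaling that argument of $F$, we may assume that $F$ does not vanish identically on the hyperplane $\sum_aq_a=1$. By Lemma \ref{lem:move}, the values $(q,\phi)$ attained by populations contain an open subset of the real points of this hyperplane. Hence the polynomial $|F(q,\phi(q,\nu))|^2$ is nonzero on a generic set. \qed

\section{Proof of Theorem \ref{thm:small}}

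\noindent{\bf The algorithm.} Suppose that $\Psi$ is invertible and that $\psi_{(0)}$ has distinct entries. Then $O=Q^{1/2}\Psi H^{-1/2}$ is orthogonal, and
\[
H^{-1/2}H'H^{-1/2}=O^T\diag(\psi_{(0)})\,O,\qquad OH^{1/2}e_\emptyset=Q^{1/2}\one .
\]
So Algorithm \ref{algo} returns $q$ on exact input. It is continuous there because the eigenvalues are simple, and Theorem \ref{thm:count} gives consistency. It remains to show that neither $\det\Psi$ nor $\prod_{a<b}(\psi_{(0)}(a)-\psi_{(0)}(b))$ vanishes on all populations.

Fix $q$, and first let the $S_j$ be arbitrary symmetric matrices. The second expression is a nonzero polynomial in them, since $\psi_{(0)}=S_0q$ can be any vector. For the first we use a Fock space construction; see \cite{KS16} for related results on short words in generic matrices. We have
\[
Q^{1/2}\psi_{(j_1,\dots,j_d)}=B_{j_1}\cdots B_{j_d}Q^{1/2}\one,\qquad B_j=Q^{1/2}S_jQ^{1/2},
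\]
and the $B_j$ are arbitrary symmetric matrices. Take an orthonormal basis $(v_\omega)_{\omega\in\Omega}$ with $v_\emptyset=Q^{1/2}\one$. Let $L_jv_\omega=v_{j\omega}$ if $j\omega\in\Omega$, and $L_jv_\omega=0$ otherwise. Put $B_j=L_j+L_j^T$. The set $\Omega$ is closed under deleting the first letter. By induction, $Q^{1/2}\psi_\omega$ is $v_\omega$ plus a combination of basis vectors of shorter words. So $\det\Psi\ne0$.

To return to populations, let $z$ have a centered distribution on $[-1,1]^r$, and let $\nu$ be the law of the profile $x^{(a)}=\frac32e^{2\delta z_a}$ for small $\delta>0$. Put $\bar z=\sum_aq_az_a$. Then $h_a=\tanh(\delta(z_a-z'_a))$, and as $\delta\to0$,
\[
f_a/\delta\to z_a,\qquad\delta^{-j-2}S_j\to\E[zz^T\bar z^j].
\]
The polynomials $1$, $z_a$ and $z_az_b\bar z^j$ ($a\le b$, $j\ge0$) are linearly independent. By perturbing the uniform density, we can therefore make the finitely many limit matrices that we need range over an open set of tuples of symmetric matrices. Both expressions are homogeneous in each $S_j$. So both are nonzero for a suitable law of $z$ and small $\delta$.

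\medskip\noindent{\bf Two types.} In a proper simple diagram, each pair shares an item with another pair, since otherwise reversing it is an automorphism of sign $-1$. This leaves four nontrivial candidates of size at most three. One is a path of three users with one pair each, and its reflection has sign $-1$. The other three have densities
\[
\int\bar f^2d\nu,\qquad\int\bar f^3d\nu,\qquad\sum_aq_a\Big(\int f_a\bar f\,d\nu\Big)^2 .
\]
Take $z$ uniform on $[-1,1]^2$ above, and divide the three gradients by $\delta^2$, $\delta^3$ and $\delta^4$. As $\delta\to0$, the leaf items contribute affine functions of $z$. Up to these, the limits are
\[
\bar z^2,\qquad\bar z^3,\qquad\tfrac23\,\bar z\,(q_1^2z_1+q_2^2z_2).
\]
For $q_1\ne q_2$ they are linearly independent modulo affine functions. So the three densities are independent. Lemma \ref{lem:move} and Theorem \ref{thm:forest} with $k=3$ give the lower bound. \qed

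\section{Proof of Theorem \ref{thm:worst} and the propositions}\label{sec:rest}

\subsection{Proof of Theorem \ref{thm:worst}}

Under $\nu_q$, an item is \emph{plain} with probability $1/2$, and then all its weights are $1$. With probability $q_a/2$ it is a \emph{favorite} of type $a$. Its weight is then $(q_a+\gamma)/(q_a-\gamma)\le2$ for type $a$, and $1$ for the other types. Let $\chi_a$ be the indicator of the favorites of type $a$, and put $\chi=\sum_a\chi_a$. Then $h_a(x,y)=(\gamma/q_a)(\chi_a(x)-\chi_a(y))$. Taking $y$ plain shows that these functions are linearly independent, so $\det\Sigma\ne0$. Since $\E[\chi_a\mid\chi]=q_a\chi$, for every $a$ we have
\begin{equation}\label{eq:flat}
\sum_bq_bh_b(x,y)=\gamma(\chi(x)-\chi(y))=\E[h_a(x,y)\mid\chi(x),\chi(y)].
\end{equation}

We claim that $g_\tau$ is constant if $\tau$ is rooted at a user, and is a function of $\chi$ if $\tau$ is rooted at an item. We also claim that these constants and functions do not depend on $q$ or $r$. Use induction on the number of nodes. The function $g_\tau$ is a product over the pairs adjacent to the root. Consider one such pair, with profiles $x$ and $y$ at its items. By induction and the first equality in \eqref{eq:flat}, each of its users other than the root contributes a fixed multiple of $\chi(x)-\chi(y)$. Each of its items other than the root contributes a fixed function of $\chi$. If the root is a user there is one more factor $h_a(x,y)$, which the second equality lets us replace by $\gamma(\chi(x)-\chi(y))$. As $\chi$ is a fair coin for every $q$, the claim follows.

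All densities therefore equal those of the same construction with $r=1$. Theorem \ref{thm:forest} completes the proof. \qed

\subsection{Proof of Proposition \ref{pro:growth}}

Iterating $\iota\mapsto\iota^+$ from $\bullet$ shows that $b_s\ge1$. Gluing two proper branches at their roots and then applying $+$ gives a proper branch, and this map is at most two-to-one. So $b_{s+s'+1}\ge b_sb_{s'}/2$, which says that the sequence $b_{s-1}/2$ ($s\geq2$) is supermultiplicative. Fekete's lemma gives the limit and the bound $b_s\le2\rho^{s+1}$.

The limit is finite because a branch of size $s$ is a three-colored rooted tree with at most $(3\ell+1)s$ nodes. Next, $b_2\ge2$: the second user can meet the first at the other item of the root pair, or at an item of a second pair of the first user. Applying $+$ to these two branches, and to two glued copies of $\bullet^+$, gives $b_3\ge3$. Hence $\rho^4\ge3/2$. \qed

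\medskip
The value of $\rho$ can be computed by the classical method for counting unlabeled trees \cite{Ott48}. The automorphisms of a rooted tree are generated by exchanges of isomorphic sibling subtrees. Such an exchange has sign $-1$ exactly when it swaps the two items of a pair with an odd number of users. Let $B(z)=\sum_sb_sz^s$. Let $I$, $U$ and $E$ count, by size, the proper item pieces, the proper user pieces, and the subtrees that can hang from a user at one of its pairs. Then
\[
I(z)=\exp\sum_{i\ge1}\frac{B(z^i)}i,\qquad U(z)=z\sum_{j=0}^{\ell-1}[y^j]\exp\sum_{i\ge1}\frac{y^iE(z^i)}i .
\]
In the complete design, $B=IU$ and $2E=I^2-I(z^2)$. In the sparse design, $B=I\cdot(V_+-1)$ and $2E=V_+I^2-V_-I(z^2)$, where $V_\pm=\exp\sum_{i\geq1}(\pm1)^iU(z^i)/i$. In each case $1/\rho$ is the radius of convergence of $B$. For $\ell=3$ the two sequences $b_s$ begin $1,2,8,35$ and $1,4,22,142$.

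\subsection{Proof of Proposition \ref{pro:cond}}

The polynomial $\det\Sigma$ is nonzero for uniform $\nu$, where $\Sigma$ is a positive multiple of the identity. Rows of $P$ that belong to disjoint edges are independent, and the maximum degree is $o(N)$ with high probability. So Chebyshev's inequality gives $P^TP/N\to\Sigma$ in probability. If $\det\Sigma\neq0$, then $M_2$ has $r$ nonzero eigenvalues, all of order $N$. Row $j$ of the matrix of their eigenvectors has squared norm at most $(M_2)_{jj}/\sigma_r\le1/\sigma_r$, so $\mu=O(1)$. This gives (C1) and (C2) for large $n$. In both designs $G$ is connected with high probability. \qed

\subsection{Proof of Proposition \ref{pro:uniform}}

For uniform $\nu$, the $f_a$ are independent, identically distributed, centered and nonconstant. So $S_0$ is $\theta$ times the identity, for a known $\theta>0$. The quantity
\[
q^T(S_0Q)^{j-1}\one=\theta^{j-1}\sum_aq_a^j
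\]
is the density of a simple diagram of size $j$. By Theorem \ref{thm:count}, if $m\gg n^{1-1/r}$ we can estimate the first $r$ power sums of $q$ consistently. These determine $q$ continuously, up to order.

Conversely, $\nu$ is invariant under permuting the types, so $t_T$ is a symmetric polynomial of degree $|T|$ in $q$. For $|T|\le r-1$ it is therefore a function of the first $r-1$ elementary symmetric polynomials. If the $q_a$ are distinct, a small change in the constant term of $\prod_a(z-q_a)$ gives a different set of positive roots $q'_a$ with the same first $r-1$ elementary symmetric polynomials. Theorem \ref{thm:forest} with $k=r-1$ completes the proof. \qed

\end{document}
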